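# On the Capacity Staircase of a Large Slotted Entanglement Switch with Identical Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a quantum switch with $k$ identical links that performs a GHZ measurement as soon as $n$ links hold entangled qubits, using the oldest qubits first. The switch works in time slots, but it is often modeled in continuous time, which gives the same capacity when $n=2$ and memory is ideal. We ask what becomes of this agreement when buffers are finite or stored qubits decohere at a constant rate, and $n,k\to\infty$ with $n/k\to\rho\in(0,1)$. We determine the limiting capacity of both models. In continuous time it decreases strictly with $\rho$ wherever it is positive. In slotted time it is a devil's staircase: every positive rational number of measurements per slot is attained on an explicit interval of $\rho$, and the other values of $\rho$ with positive capacity have Hausdorff dimension zero. On the staircase, a small improvement of the link success probability $p$ almost always leaves the limiting capacity unchanged. There is one exception. With no decoherence and at least two memories per link, the staircase covers only rates below one, and for $\rho\le p$ the limiting switch is lossless.

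## I. Introduction

Entanglement shared by many parties is the resource behind conference key agreement and distributed sensing. A simple device for supplying it is a switch at the center of a star. The switch stores its halves of Bell pairs generated with $k$ users, and measures $n$ of them jointly to leave $n$ users in a Greenberger–Horne–Zeilinger (GHZ) state.

Vardoyan, Guha, Nain and Towsley [1] modeled this device both as a discrete-time Markov chain (DTMC) and as a continuous-time Markov chain (CTMC). They regard the DTMC as more faithful, but found it impractical once buffers are finite or qubits decohere. For $n=2$, identical links and ideal memory they proved that the two capacities coincide, and they used the CTMC for all other cases.

In this paper we ask whether the two models still agree when memory is imperfect and the GHZ states are large. We keep the identical links and the scheduling policy of [1], and let $n/k\to\rho\in(0,1)$. The answer is that the slotted switch locks to its clock, which has no counterpart in the CTMC.

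Our results hold for every buffer size and decoherence rate, except for the ideal case of an infinite buffer without decoherence.

- We obtain the limiting capacity of the CTMC. It decreases strictly with $\rho$ up to an explicit threshold, and vanishes beyond it.
- We obtain the limiting capacity of the DTMC. Where it is positive, and apart from one lossless regime, it has a plateau at every rational rate in its range. We give the endpoints of the plateaus. They cover all but a set of Hausdorff dimension zero, whether $\rho$ or the link success probability is varied.
- We bound the capacity for every finite $n$ and $k$. Inside a plateau the bounds meet exponentially fast in $k$.
- We show that the rescaled staircase converges to the CTMC curve as the slots become short.

Section II reviews earlier work and Section III defines the models. Sections IV and V state the results for the CTMC and the DTMC. Section VI gives examples and Section VII concludes. Proofs are in the appendices.

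## II. Background

In [1], finite buffers and decoherence are treated for $n=2$ in continuous time. Nain *et al.* [2] prove that the CTMC with identical links and ideal memory is stable exactly when $k>n$, and compute its capacity and mean occupancy. A switch serving both pairs and triples with one or two memories per link is studied in [3]. Avis *et al.* [4] and Kunzelmann *et al.* [5] analyze slotted stars with finite memory in which every user takes part in every state, so that $n=k$. We know of no published capacity analysis of the slotted switch for general $n<k$ with finite buffers or decoherence.

Devil's staircases are classical for circle maps. With one memory per link, our limiting equations reduce to the contracted rotation $x\mapsto\lambda x+\omega \bmod 1$. Its plateaus were found by Ding and Hemmer [6] and Bugeaud [7]. Laurent and Nogueira [8] show that the $\omega$ with irrational rotation number have Hausdorff dimension zero, and we adapt their covering argument. For one memory, then, the shape of the staircase in $\rho$ is known, and what is new is that it governs the switch. Levine [9] obtains a staircase for parallel chip-firing on large complete graphs, also through a circle map.

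With larger buffers the state is a vector, possibly infinite-dimensional, driven by two noncommuting matrices, and we have no reduction to a circle map. We instead construct ordered periodic orbits from an exchange inequality. Ordered orbits are a central idea of Aubry–Mather theory [10], and the evenly spread service patterns that arise are the regular sequences of Hajek [11].

## III. Model and Objectives

Let $2\le n\le k$. The switch stores at most $B\in\{1,2,\dots\}\cup\{\infty\}$ qubits per link, and any $n$ users accept a GHZ state. A measurement consumes $n$ qubits from distinct links and succeeds with probability $q\in(0,1]$.

In the **DTMC**, each slot has three steps.

1. Each stored qubit decoheres and is removed, independently with probability $\delta\in[0,1)$.
2. Each link generates a qubit, independently with probability $p\in(0,1)$. A link that would hold $B+1$ qubits drops its oldest.
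3. While at least $n$ links are nonempty, the switch measures. It follows the Oldest Link Entanglement First (OLEF) rule of [1]: it selects the $n$ links whose oldest qubits are oldest, with ties broken at random.

Fewer than $n$ links hold qubits from earlier slots, so a measurement includes all such links. Every other nonempty link holds exactly one qubit. Hence tie-breaking does not affect the unordered list of queue lengths.

In the **CTMC**, each link generates qubits at rate $\mu>0$, and each stored qubit decoheres at rate $\alpha\ge0$. A full link replaces its oldest qubit, and the switch measures whenever $n$ links are nonempty.

**Standing assumption.** Either $B<\infty$, or the decoherence parameter ($\delta$ or $\alpha$) is positive.

Let $M(t)$ count the measurements up to time $t$, starting from an empty switch. The capacity is
$$C=q\lim_{t\to\infty}E[M(t)]/t,$$
with time counted in slots for the DTMC. The limit exists because the queue lengths form a Markov chain with bounded mean. Our objective is to find $C$ in the *large-switch limit*, where $k\to\infty$ and $n/k\to\rho\in(0,1)$ with all other parameters fixed.

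We do so by comparing the switch with $k$ independent *polled links*. A polled link generates and loses qubits like a link of the switch. At each of a deterministic sequence of times, called polls, it gives up one qubit if it has one.

We write $\mathrm{Bin}(k,x)$ for a binomial variable and $e_j$ for a unit vector. Inequalities and positive parts of vectors are taken componentwise. We use Hoeffding's inequality [12]: each of $P(\mathrm{Bin}(k,x)\ge k(x+\varepsilon))$ and $P(\mathrm{Bin}(k,x)\le k(x-\varepsilon))$ is at most $e^{-2k\varepsilon^2}$.

## IV. CTMC for Large Switches

Poll one link every $T$ time units, and let $R(T)$ be the stationary probability that a poll finds it nonempty. Put
$$\rho_c=1-\Big(\sum_{j=0}^{B}\frac{(\mu/\alpha)^j}{j!}\Big)^{-1},$$
with $\rho_c=1$ when $\alpha=0$.

**Proposition 1.** *Under the standing assumption, $R$ is a strictly increasing, real-analytic map of $(0,\infty)$ onto $(0,\rho_c)$. In the large-switch limit, the CTMC capacity tends to $q/R^{-1}(\rho)$ if $\rho<\rho_c$, and to $0$ otherwise. For $B=\infty$,*
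$$\frac1{1-R(T)}=\sum_{m=0}^\infty\frac{(\mu/\alpha)^m}{m!}\prod_{i=1}^m\big(1-e^{-i\alpha T}\big).\tag{1}$$

The proof is in Appendix C. Thus a large CTMC switch has the capacity of a periodic server, whose period responds to every change in $\rho$.

## V. DTMC for Large Switches

### A. Model Description

Describe a queue length $X\le B$ with finite mean by its *tail vector* $y$, where $y_j=P(X\ge j)$ for $1\le j\le B$. For finite $B$ we set $y_{B+1}=0$. Tail vectors form a closed subset $\mathcal Y$ of $\ell^1$.

Steps 1 and 2 replace $X$ by $\min(B,X^\circ+\xi)$, where $X^\circ\sim\mathrm{Bin}(X,1-\delta)$ and $\xi$ is an independent Bernoulli($p$) variable. On tail vectors this is the affine map
$$F(y)=Ay+pe_1,\qquad A_{ij}=(1-\delta)\,P\big(\mathrm{Bin}(j-1,1-\delta)+\xi=i-1\big).\tag{2}$$
A measurement serves a fraction $\rho$ of the links, including every link with two or more qubits. Its effect is
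$$G(y)=(y_1+y_2-\rho,\ y_3,\ y_4,\dots)=Sy-\rho e_1,\qquad Se_j=e_{\max(j-1,1)}.\tag{3}$$
Informally, a large switch applies $G$ when $y_1\ge\rho$ and $F$ otherwise. This picture motivates the definitions below, but the proofs do not assume it.

### B. Analysis

*1) Periodic solutions.* Define
$$(r_{\max},\rho_{\min})=\begin{cases}(1,\ p)&\text{if }\delta=0\text{ and }B\ge2,\\(\infty,\ 0)&\text{otherwise.}\end{cases}$$
Let $y^*$ be the fixed point of $F$, which describes a link that is never served, and put $\rho_{\max}=y_1^*$. For example, $\rho_{\max}=1$ when $\delta=0$, and $\rho_{\max}=1-\prod_{j\ge0}(1-p(1-\delta)^j)$ when $B=\infty$.

Let $r=b/a\in(0,r_{\max})$ be in lowest terms and put $N=a+b$. We spread $b$ measurements evenly over $a$ slots, using a *phase* $i\in\{0,\dots,N-1\}$ that advances by $b$ modulo $N$ at each step. The *cycle equations* are
$$y^{(i+b)}=F(y^{(i)})\quad(0\le i<a),\qquad y^{(i-a)}=G(y^{(i)})\quad(a\le i<N).\tag{4}$$
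A solution is *admissible* if every $y^{(i)}$ lies in $\mathcal Y$, with $y^{(i)}_1\le\rho$ for $i<a$ and $y^{(i)}_1\ge\rho$ for $i\ge a$.

To define the plateau of $r$, generate matrices $W_1,W_2,\dots$ as follows. Start at $(i,j)=(1,1)$. If $j\ge ri$, write $A$ and increase $i$ by one. Otherwise write $S$ and increase $j$ by one. Repeat forever. With $g_1=1$ and $g_m=(W_1\cdots W_{m-1})_{11}$, set
$$\rho^+(r)=\frac{p\sum_{m:\,W_m=A}\,g_m}{1+\sum_{m:\,W_m=S}\,g_m}.\tag{5}$$
Define $\rho^-(r)$ in the same way, using the strict test $j>ri$.

**Proposition 2.** *Under the standing assumption, for every rational $r\in(0,r_{\max})$ the series in (5) converge, and*
$$0<\rho^-(r)<\rho^+(r)\le\min(1,p/r).$$
*The cycle equations have an admissible solution at $\rho=\rho^-(r)$ and at $\rho=\rho^+(r)$.*

*2) Capacity.* Each admissible solution gives a polling schedule, and hence a bound on the random switch.

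**Proposition 3.** *Under the standing assumption, let $r\in(0,r_{\max})$ be rational and put $\Gamma=k\min(1,B/n)$. For all $2\le n\le k$,*
$$r\,P\big(\mathrm{Bin}(k,\rho^+(r))\ge n\big)\ \le\ \frac Cq\ \le\ r+(1+r)\,\Gamma\,P\big(\mathrm{Bin}(k,\rho^-(r))\ge n\big).\tag{6}$$
*In particular, if $\varepsilon>0$ and $\rho^-(r)+\varepsilon\le n/k\le\rho^+(r)-\varepsilon$, then*
$$|C/q-r|\le(1+r)\,\Gamma e^{-2k\varepsilon^2}.$$
*If also $B<\infty$, then with probability at least $1-(1+2r)\,t\,e^{-2k\varepsilon^2}$,*
$$\lfloor rs\rfloor-B\le M(s)\le\lfloor rs\rfloor\qquad\text{for all }s=1,\dots,t.\tag{7}$$

So inside a plateau, a switch with finite buffers stays within $B$ measurements of a fixed timetable for exponentially many slots. Our main result says that the plateaus account for essentially all parameters.

**Proposition 4.** *Under the standing assumption, $C/q$ converges in the large-switch limit to a number $c(\rho,p)$ with the following properties.*

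*(a) If $\rho\ge\rho_{\max}$ then $c=0$. If $\rho\le\rho_{\min}$ then $c=p/\rho$.*

*(b) As a function of $\rho$, $c$ is a continuous nonincreasing map of $(\rho_{\min},\rho_{\max})$ onto $(0,r_{\max})$. It equals a rational $r$ in this range exactly on $[\rho^-(r),\rho^+(r)]$. The points of $(\rho_{\min},\rho_{\max})$ that are interior to none of these intervals form a set of Hausdorff dimension zero.*

*(c) Fix $\rho$, $B$ and $\delta$, and let $p$ range over the values for which $\rho_{\min}<\rho<\rho_{\max}$. Then $c$ is continuous and nondecreasing in $p$. Outside a set of Hausdorff dimension zero, it is rational and locally constant.*

Propositions 2–4 are proved in Appendix B. The cause of the plateaus is visible in Eq. (8) there. A measurement that narrowly misses a slot must wait for the next one, and during that wait a positive fraction of the links lose a qubit. With ideal memory the wait costs nothing, which is consistent with the absence of plateaus in [1].

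### C. Comparison of the DTMC with the CTMC

On $(\rho_{\min},\rho_{\max})$ the DTMC limit is flat almost everywhere, while the CTMC limit has no plateau at any positive rate. Their values nevertheless approach each other when the slot length $\tau$ is small.

**Proposition 5.** *Fix $\mu,\alpha,B$ satisfying the standing assumption, and fix $\rho\in(0,1)$. Put $p=\mu\tau$ and $\delta=\alpha\tau$. As $\tau\to0$, $q\,c(\rho,p)/\tau$ tends to the limit in Proposition 1.*

The proof is in Appendix C. This supports the use of the CTMC for the value of the capacity when $p$ and $\delta$ are small. It does not extend to the sensitivity of the capacity to the parameters.

## VI. Numerical Observations

The plateaus below come from solving (4) exactly, together with $y_1^{(a)}=\rho$ for $\rho^+$ and $y_1^{(a-1)}=\rho$ for $\rho^-$.

**Table I.** Plateaus $[\rho^-(r),\rho^+(r)]$ for $p=1/2$ and $\delta=0$.

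| $r$ | $B=1$ | $B=2$ |
|---|---|---|
| $1$ | $[1/3,\ 1/2]$ | none |
| $2/3$ | $[7/13,\ 7/12]$ | $[7/10,\ 13/18]$ |
| $1/2$ | $[3/5,\ 3/4]$ | $[5/6,\ 7/8]$ |
| $1/3$ | $[7/9,\ 7/8]$ | $[23/24,\ 39/40]$ |

*Effect of buffer size.* For $B=1$, the four plateaus in Table I cover more than 84% of $[1/3,7/8]$. A second memory narrows them and moves them to larger $\rho$. For $\delta=0$ and $\rho\le p$, two memories already attain the bound $c\le p/\rho$ imposed by conservation of qubits. In this regime the diminishing returns observed in [1] are exact, since a third memory adds nothing in the limit.

*Effect of decoherence.* For $\delta>0$ and every $B\ge2$, including $B=\infty$, the plateau of $r=1$ is $[p/(1+\delta),\,p]$. Decoherence opens this plateau, and additional memory does not close it.

*Effect of link quality.* Take $B=1$ and $\delta=0$. For $r=1/2$ we have $\rho^+=1-(1-p)^2$ and $\rho^-=\rho^+/(\rho^++1-p)$. At $\rho=4/5$, the limiting capacity is therefore $q/2$ for all
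$$p\in[1-1/\sqrt5,\ 3-\sqrt5]\approx[0.553,\ 0.764].$$
The CTMC capacity is proportional to $\mu=p/\tau$ in this case, and grows by 38% over the same range. For the finite switch with $k=2000$ and $n=1600$, Proposition 3 with $\varepsilon=0.055$ gives $|C/q-1/2|<2\times10^{-5}$ for all $p\in[0.62,0.69]$.

## VII. Conclusion

We determined the large-switch capacity of the OLEF switch with identical links, in discrete and continuous time, when buffers are finite or qubits decohere at a constant rate. Where it is positive, and outside the lossless regime, the discrete-time capacity is a devil's staircase with explicit plateaus. A designer can use (5) to find the weakest links that sustain a given rational rate. We have not treated heterogeneous links, deterministic memory cutoffs, or policies that postpone measurements.

## Appendix A. Coupling with Polled Links

We first spread each DTMC slot over a unit time interval. At its start, perform steps 1 and 2, but withhold each new qubit until an independent, uniformly distributed *release time* in the slot. Call a link nonempty if it holds a released qubit. The switch measures at the instant that $n$ links are nonempty.

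The link whose release triggered a measurement becomes empty, so fewer than $n$ links are nonempty at all other times. This procedure is OLEF with ties broken by release time, so $M(t)$ keeps its law at integer times.

Polled links release qubits in the same way, and a poll removes only a released qubit. Polls may be placed anywhere in a slot after steps 1 and 2, including at its end. In the CTMC, qubits are released when generated.

Let $Q_l$ and $\tilde Q_l$ count the released qubits of link $l$ in the switch and in the polled system. Let $\tilde M$ count polls.

**Lemma 1.** *In either model, for each of the following inequalities there is a coupling of the switch with $k$ independent polled links under which it holds for all $t$:*

*(i) $M(t)\ge\tilde M(t)-\max_l\tilde Q_l(0)-\#\{\text{polls up to } t \text{ that find fewer than } n \text{ polled links nonempty}\}$;*

*(ii) $M(t)\le\tilde M(t)+\#\{\text{measurements up to } t \text{ made while at least } n \text{ polled links are nonempty}\}$.*

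*Proof.* Define heights $H_l=M+Q_l$ and $\tilde H_l=\tilde M+\tilde Q_l$. A measurement maps $(M,H_l)$ to $(M+1,\max(H_l,M+1))$, and a poll acts in the same way on $(\tilde M,\tilde H_l)$. The other events leave the counter unchanged and act as follows.

- A release maps $H$ to $H+1$ in the DTMC, and to $\min(H+1,M+B)$ in the CTMC.
- In the DTMC, the drop at a link that succeeds in the current slot maps $H$ to $\min(H,M+B-1)$.
- Decoherence subtracts from $H$ the number of marked integers in $(M,H]$. For each link, each integer is marked afresh with probability $\delta$ in every slot, or at the instants of a Poisson process of rate $\alpha$.

Each of these maps is nondecreasing in both $M$ and $H$.

We maintain an integer offset $D$ determined by the past. The two systems share generation events and release times, and the polled system uses at height $h$ the switch's mark at height $h+D$. Since the marks are fresh, the polled links remain independent and have the correct law. The three maps above preserve both $(M,H)\ge(\tilde M,\tilde H)+D$ and the reverse inequality, where $D$ is added to every coordinate.

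For (i), maintain $(M,H)\ge(\tilde M,\tilde H)+D$, starting from $D=-\max_l\tilde Q_l(0)$. Measurements preserve this order. Suppose a poll finds at least $n$ polled links nonempty. Then at least $n$ links have $H_l\ge\tilde M+D+1$. Fewer than $n$ links have $H_l>M$, so $M\ge\tilde M+D+1$, and the poll preserves the order. At any other poll, decrease $D$ by one. This restores the order, because a poll raises each coordinate by at most one.

For (ii), maintain $(M,H)\le(\tilde M,\tilde H)+D$, starting from $D=0$. Polls preserve this order, and so do measurements made while $M<\tilde M+D$. At a measurement with $M=\tilde M+D$, the $n$ links with $H_l>M$ also have $\tilde H_l>\tilde M$. We then increase $D$ by one. ∎

## Appendix B. DTMC Derivations

### A. Contraction and Exchange

Matrix norms are $\ell^1$ operator norms. Both $A$ and $S$ are nonnegative, with column sums at most one.

**Lemma 2.** *Fix $r_1\in(0,r_{\max})$ and a compact interval $I\subset(0,1)$. There are $K<\infty$ and $\kappa<1$ such that, for all $p\in I$ and all rational $r\in(0,r_1]$, the product of the matrices of any $m$ consecutive steps of (4) has norm at most $K\kappa^m$.*

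*Proof.* Suppose the steps consist of $i$ slots and $j=m-i$ measurements. The phase changes by $ib-ja>-N$, so $i>m/(1+r_1)-1$. If $\delta>0$ or $B=1$, then $\|A\|<1$ uniformly on $I$, and we are done.

Otherwise $\delta=0$, $B<\infty$ and $r_1<1$. Hence there is an $m_0$, depending only on $B$ and $r_1$, such that $i-j\ge B$ when $m=m_0$. View the matrices as moving a token on $\{1,\dots,B\}$. Under $A$ it moves up with probability $p$, and is killed on leaving the set. Under $S$ it moves down by at most one. A token that moves up at every slot is killed within $m_0$ steps. So every product of $m_0$ consecutive matrices has norm at most $1-p^{m_0}$. ∎

Taking $r=1/m$ shows that $\|A^m\|\to0$. Hence $y^*$ exists and attracts every orbit of $F$.

The map $G$ does not preserve $\mathcal Y$. For $\rho\in[0,1]$ we therefore also use
$$\Phi(y)=\big(\min\{1,\ y_2+(y_1-\rho)^+\},\ y_3,\ y_4,\dots\big),$$
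which does. For $y,y'\in\mathcal Y$,
$$(Fy-Fy')^+\le A(y-y')^+,\qquad(\Phi y-\Phi y')^+\le S(y-y')^+.$$

**Lemma 3.** *Let $y\in\mathcal Y$ with $y_1=\rho$. Then $F\Phi y\ge\Phi Fy$ and $\Delta:=FGy-GFy\ge0$. Moreover,*
$$\sum_j\Delta_j=\delta\rho+p(1-\delta)^By_B,\tag{8}$$
*where the last term is absent if $B=\infty$.*

*Proof.* Let $X$ have tail vector $y$. Then $\Phi y=Gy$ is the tail vector of $(X-1)^+$. Apply steps 1 and 2 to $X$ and to $(X-1)^+$, with the same $\xi$ and the same fate for the shared qubits. Call the results $X'$ and $X''$. Since $X''\ge X'-1$, both inequalities hold in coordinates $j\ge2$.

The events $\{X'\ge2\}$ and $\{X=0,X'\ge1\}$ are disjoint, and each implies $X''\ge1$. Therefore
$$P(X''\ge1)\ge P(X'\ge2)+\big(P(X'\ge1)-\rho\big)^+,$$
which gives both inequalities in the first coordinate.

Finally, the coordinates of $Fy$ sum to $p+(1-\delta)\sum_jy_j-p(1-\delta)^By_B$. The map $G$ lowers the sum of coordinates by $\rho$, and $(Gy)_B=0$ for finite $B$. This gives (8). ∎

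### B. Proof of Proposition 2

*1) The formula.* By Lemma 2, Eq. (4) has a unique solution in $\ell^1$ for every $\rho$. Unrolling it backward gives $y^{(i)}=pu^{(i)}-\rho v^{(i)}$, where
$$u^{(i)}=\sum_{m:\,W_m=A}W_1\cdots W_{m-1}e_1,\qquad v^{(i)}=\sum_{m:\,W_m=S}W_1\cdots W_{m-1}e_1.$$
Here $W_1,W_2,\dots$ are the matrices of the steps leading to phase $i$, most recent first.

A phase $x$ is entered by a slot exactly when $x\ge b$. Starting from phase $a$ and undoing $i-1$ slots and $j-1$ measurements, we reach $x=ja-(i-1)b$. So $x\ge b$ is the test $j\ge ri$. Starting from phase $a-1$ gives the test $j>ri$. Hence
$$\rho^+=\frac{pu_1^{(a)}}{1+v_1^{(a)}},\qquad\rho^-=\frac{pu_1^{(a-1)}}{1+v_1^{(a-1)}}.\tag{9}$$
Thus $\rho^+$ is the only $\rho$ with $y_1^{(a)}=\rho$, and $\rho^-$ is the only $\rho$ with $y_1^{(a-1)}=\rho$. Both are positive, since $A_{11}$ and $S_{11}$ are.

*2) Admissibility.* Replace $G$ by $\Phi$ in (4). By Lemma 2, some power of the full cycle is a contraction of $\mathcal Y$, uniformly in $\rho\in[0,1]$. The modified equations therefore have a unique solution $z^{(i)}\in\mathcal Y$, and it is continuous in $\rho$. Fix $i^*\in\{a-1,a\}$. By the intermediate value theorem, choose $\rho\in[0,1]$ with $z_1^{(i^*)}=\rho$.

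We claim that
$$z^{(0)}\le z^{(1)}\le\dots\le z^{(N-1)}.\tag{10}$$
Put $\eta_i=(z^{(i-1)}-z^{(i)})^+$ for $1\le i<N$. If $i\ne a$, phases $i-1$ and $i$ apply the same map. So $\eta_{i+b}\le A\eta_i$ for $i<a$, and $\eta_{i-a}\le S\eta_i$ for $i>a$. The residues $b,2b,\dots,(N-1)b$ modulo $N$ run through $1,\dots,N-1$ and end at $a$. Hence $\eta_a\le V\eta_b$, where $V$ is the product of the $N-2$ matrices met on the way.

Next, $z^{(b)}=F\Phi z^{(a)}$ and $z^{(b-1)}=\Phi Fz^{(a-1)}$. Apply Lemma 3 at $z^{(i^*)}$.

- If $i^*=a$, then $z^{(b)}\ge\Phi Fz^{(a)}$, so $\eta_b\le SA\eta_a$.
- If $i^*=a-1$, then $z^{(b-1)}\le F\Phi z^{(a-1)}$, so $\eta_b\le AS\eta_a$.

Thus $\eta_a\le VSA\,\eta_a$ or $\eta_a\le VAS\,\eta_a$. These two matrices are the products around the full cycle from phases $a-1$ and $a$, so their powers tend to zero. It follows that $\eta_a=0$, then that $\eta_b=0$, and then that every $\eta_i=0$. This proves (10).

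By (10), $z_1^{(i)}\le\rho$ for $i<a$ and $z_1^{(i)}\ge\rho$ for $i\ge a$. Also, for every $i$,
$$z_2^{(i)}\le z_2^{(N-1)}=(Fz^{(a-1)})_2\le z_1^{(a-1)}\le\rho.$$
So neither truncation in $\Phi$ is active at the phases $i\ge a$, and $z$ is an admissible solution of (4). By (9), our $\rho$ equals $\rho^+$ if $i^*=a$, and $\rho^-$ if $i^*=a-1$. In particular $\rho^\pm\le1$. Summing coordinates around the cycle gives $b\rho\le ap$, so $\rho^\pm\le p/r$.

*3) Positive width.* Take $\rho=\rho^+$, and let $\Delta$ be the vector of Lemma 3 at $y^{(a)}$. We first show that $\Delta\ne0$. This is immediate from (8) if $\delta>0$ or $B=1$.

In the remaining case $a>b$, and it suffices to show that $y_B^{(a)}>0$. If not, (10) gives $y_B^{(i)}=0$ for all $i<a$. Then every slot raises the largest possible queue length by one, and every measurement lowers it by at most one. This is impossible on a cycle with $a>b$.

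The difference $d=y^{(a)}-y^{(a-1)}$ satisfies $d=V(\Delta+SAd)$, so
$$d=\sum_{m\ge0}(VSA)^mV\Delta.$$
Choose $j$ with $\Delta_j>0$. The diagonal of $A$ is positive, so any product of $A$'s and $S$'s with at least $j$ factors $S$ has a positive $(1,j)$ entry. Hence $d_1>0$, that is, $pu_1^{(a-1)}-\rho^+v_1^{(a-1)}<\rho^+$. By (9), $\rho^-<\rho^+$. ∎

### C. Proof of Proposition 3

Fix $\rho\in\{\rho^-,\rho^+\}$ and its admissible solution. Start the polled links independently with tail vector $y^{(0)}$. We place the polls so that each finds a link nonempty with probability exactly $\rho$, and so that the tail vector of a link's total content, released or not, follows (4).

The start of a slot applies $F$. Suppose the current phase is $i\ge a$. Let $s_0$ be the position of the last poll in this slot, or $0$ if there has been none. For $s\in[s_0,1]$, let $f(s)$ be the probability that the link is nonempty at position $s$, if no further poll occurs.

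The function $f$ is continuous, and $f(1)=y_1^{(i)}\ge\rho$. Also $f(s_0)\le\rho$, because a link nonempty at $s_0$ was nonempty just before the last poll or at the end of the previous slot. Place a poll where $f(s)=\rho$. A link with two or more qubits holds a released one and is served, so this poll applies $G$.

Once the phase $i$ is below $a$, place no more polls in the slot. At its end the link is nonempty with probability $y_1^{(i)}\le\rho$. The resulting schedule has $\tilde M(t)=\lfloor rt\rfloor$ at integer times.

Take $\rho=\rho^+$. Each poll finds $\mathrm{Bin}(k,\rho^+)$ nonempty links, and $\max_l\tilde Q_l(0)$ has finite mean. Taking expectations in Lemma 1(i) gives the lower bound in (6).

Now take $\rho=\rho^-$. The polls cut the first $t$ slots into at most $(1+r)t$ pieces. Within a piece the number of nonempty polled links only increases, and at its end this number is stochastically at most $\mathrm{Bin}(k,\rho^-)$. A slot contains at most $\Gamma$ measurements, since each needs its own release and uses $n$ of at most $kB$ qubits. Lemma 1(ii) gives the upper bound in (6).

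The exponential estimate follows from Hoeffding's inequality. For (7), use Lemma 1 and a union bound over the at most $rt$ polls of the first schedule and the at most $(1+r)t$ pieces of the second. ∎

### D. Proof of Proposition 4

Throughout, $r$ and $r'$ denote rationals in $(0,r_{\max})$.

*1) Convergence.* By (6), in the large-switch limit,
$$\rho<\rho^+(r)\ \Rightarrow\ \liminf C/q\ge r,\qquad\rho>\rho^-(r)\ \Rightarrow\ \limsup C/q\le r.\tag{11}$$
If $r<r'$, then $\rho^+(r')\le\rho^-(r)$, since otherwise a value of $\rho$ between them would contradict (11). Inserting a third rational, whose plateau has positive width, makes this inequality strict. So the plateaus are disjoint and ordered.

For $r=1/m$ and $\rho=\rho^+$ we have $y_1^{(m)}=\rho$, and therefore
$$y^{(m)}=F^m\big(y_2^{(m)},y_3^{(m)},\dots\big).\tag{12}$$
Hence $F^m(0)\le y^{(m)}\le F^m(y^{(m)})$, and iterating the second inequality gives $y^{(m)}\le y^*$. So $\rho^+(1/m)$ increases to $\rho_{\max}$.

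At the other end, $\rho^+(r)\le p/r$, which tends to $\rho_{\min}$ as $r\to r_{\max}$. If $r<1$, phase $a-1$ is entered by a slot, so $\rho^-(r)\ge p$. Thus the plateaus lie in $(\rho_{\min},\rho_{\max})$ and accumulate at both ends.

For $\rho$ in this interval, define
$$c=\sup\{r:\rho^+(r)>\rho\}=\inf\{r:\rho^-(r)<\rho\}.\tag{13}$$
Both sets are nonempty. The supremum is at most the infimum by (11), and they are equal because every $r$ belongs to at least one of the sets. By (11), $C/q\to c$. The function $c$ is nonincreasing in $\rho$ and equals $r$ on the plateau of $r$. Its range is dense in $(0,r_{\max})$, so it is continuous and onto.

*2) Part (a).* If $\rho\ge\rho_{\max}$, then (11) gives $\limsup C/q\le r$ for every $r$.

Now let $\delta=0$, $B\ge2$ and $\rho\le p$. Conservation of qubits gives $C/q\le kp/n$. For $\rho=p$, the matching lower bound follows from (11) as $r\uparrow1$.

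For $\rho<p$, consider a slot in which at least $n$ links succeed. It contains a measurement, and this serves every link holding $B\ge2$ qubits. So no qubit is dropped in the next slot. Hence $C/q\ge(kp/n)P(\mathrm{Bin}(k,p)\ge n)$, which tends to $p/\rho$.

*3) Part (b).* Fix rationals $r_0<r_1$ in $(0,r_{\max})$ and a compact interval $I\subset(0,1)$ of values of $p$. List the fractions $j/i\in[r_0,r_1]$ with $i+j\le L$. There are at most $L^2$ of them, and for large $L$ they include $r_0$ and $r_1$.

Let $r<r'$ be consecutive in the list. For $i+j\le L$, the tests $j>ri$ and $j\ge r'i$ agree. So the sequences defining $\rho^-(r)$ and $\rho^+(r')$ share their first $L-1$ matrices. By Lemma 2, the series in (5) are uniformly bounded and their remaining terms sum to $O(\kappa^L)$. The denominators are at least one, so
$$0<\rho^-(r)-\rho^+(r')\le K'\kappa^L,\tag{14}$$
with $K'$ independent of $L$, of the pair, and of $p\in I$.

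The points of $[\rho^+(r_1),\rho^-(r_0)]$ that are interior to no plateau are thus covered by at most $L^2$ intervals of length $K'\kappa^L$. Since $L^2\kappa^{\sigma L}\to0$ for every $\sigma>0$, they have Hausdorff dimension zero. A countable union over $r_0,r_1$ covers $(\rho_{\min},\rho_{\max})$.

Eq. (14) also shows that other plateaus accumulate at both ends of each plateau. Hence $c=r$ only on $[\rho^-(r),\rho^+(r)]$.

*4) Part (c).* We first prove
$$\frac{\partial\rho^\pm(r)}{\partial p}\ \ge\ \frac{\rho^\pm(r)\,(1-\rho^\pm(r))}{p}.\tag{15}$$
The operator $A$ is affine in $p$, so by Lemma 2 the solution of (4) is smooth in $p$. Its partial derivative satisfies the linear part of (4), with source $(\partial_pF)(y^{(i)})$ at slots and no source at measurements.

For a tail vector $y$, we have $(\partial_pF)(y)_j=P(X^\circ=j-1)$, so $(\partial_pF)(y)\ge(1-y_1)e_1$. At $\rho=\rho^\pm$, admissibility makes every source at least $(1-\rho)e_1$. Therefore $\partial_py^{(i)}\ge(1-\rho)u^{(i)}$. Differentiating $y_1^{(i^*)}=\rho^\pm$ gives
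$$(1+v_1^{(i^*)})\,\partial_p\rho^\pm=\partial_py_1^{(i^*)}\ge(1-\rho^\pm)\,u_1^{(i^*)},$$
and (15) follows from (9).

So $\rho^\pm(r)$ are continuous and nondecreasing in $p$. By the two expressions in (13), $c$ is nondecreasing and both lower and upper semicontinuous in $p$. It is rational and locally constant wherever $\rho$ is interior to a plateau.

Consider the remaining $p\in I$ with $r_0<c<r_1$. For each of them, $\rho$ lies in one of the gaps in (14). Thus $\rho-K'\kappa^L\le\rho^+(r')\le\rho$ for one of at most $L^2$ fractions $r'$. Once $K'\kappa^L<\rho/2$, Eq. (15) confines $p$, for each $r'$, to an interval of length at most $2K'\kappa^L/(\rho(1-\rho))$. These $p$ therefore have Hausdorff dimension zero. A countable union over $I$, $r_0$ and $r_1$ completes the proof. ∎

## Appendix C. CTMC Derivations

### A. Proof of Proposition 1

*1) Monotonicity.* Let $P_s$ be the transition kernel of an unpolled link, and let $\Theta$ be the kernel of the poll $x\mapsto(x-1)^+$. Kernels act on laws from the right, and both preserve the stochastic order $\preceq$.

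The kernel $\Theta P_T$ has a unique stationary law $\nu_T$, which has finite mean and attracts every initial law. For finite $B$, this holds because state $B$ is reachable in one step from every state. For $B=\infty$, the kernel is positive and the chain is dominated by an $M/M/\infty$ queue.

Links started from $x$ and $(x-1)^+$ can be coupled to differ by at most one. Hence $\nu P_s\Theta\preceq\nu\Theta P_s$ for every law $\nu$. The law $\nu_{T,s}=\nu_T\Theta P_s$, seen a time $s\le T$ after a poll, therefore satisfies
$$\nu_{T,s}=\nu_{T,s}P_{T-s}\Theta P_s\preceq\nu_{T,s}\Theta P_T.$$
Iterating gives $\nu_{T,s}\preceq\nu_T$. So the link is nonempty with probability at most $R(T)$ at all times. Iterating the inequality $\nu_T\Theta P_s\preceq\nu_T$ gives $\nu_s\preceq\nu_T$, so $R$ is nondecreasing.

Flow balance gives $R(T)\le\mu T$. Comparison with an unpolled link gives $1-P_T(0,0)\le R(T)\le\rho_c$. Hence $R(0+)=0$ and $R(\infty)=\rho_c$.

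*2) Analyticity.* For finite $B$, $\nu_T$ is the unique solution of a finite linear system whose coefficients are analytic in $T$.

For $B=\infty$, put $\theta=e^{-\alpha T}$, $\lambda=\mu/\alpha$, $\pi_0=1-R(T)$ and $(\theta)_j=\prod_{i=1}^j(1-\theta^i)$. Let $\psi(w)=e^{\lambda w}E[(1-w)^X]$ for $X\sim\nu_T$ and $w\in[0,1]$. One period consists of a poll, a thinning with survival probability $\theta$, and the addition of a Poisson variable of mean $\lambda(1-\theta)$. Stationarity gives
$$\psi(w)=\frac{\psi(\theta w)-\pi_0\,\theta w\,e^{\lambda\theta w}}{1-\theta w}.$$
Iterate from $w=1$, using $\psi(1)=\pi_0e^\lambda$ and $\psi(0)=1$, to obtain
$$\frac1{\pi_0}=(\theta)_\infty\sum_{j\ge0}\frac{\theta^je^{\lambda\theta^j}}{(\theta)_j}.$$
Expand the exponential and apply Euler's identity $\sum_{j\ge0}x^j/(\theta)_j=\prod_{i\ge0}(1-x\theta^i)^{-1}$ at $x=\theta^{m+1}$. This yields (1), whose series converges uniformly for $\operatorname{Re}T>0$.

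In both cases $R$ is analytic, nondecreasing and nonconstant, so it is strictly increasing.

*3) The limit.* Apply Lemma 1 with initial law $\nu_T\Theta$ and polls at $T,2T,\dots$. A measurement counted in (ii) occurs at a generation event of some link, while at least $n-1$ of the other polled links are nonempty. Therefore
$$\frac1T\,P\big(\mathrm{Bin}(k,R(T))\ge n\big)\le\frac Cq\le\frac1T+k\mu\,P\big(\mathrm{Bin}(k-1,R(T))\ge n-1\big).$$
By Hoeffding's inequality, $\liminf C/q\ge1/T$ if $R(T)>\rho$, and $\limsup C/q\le1/T$ if $R(T)<\rho$. Let $T\to R^{-1}(\rho)$ from either side, or let $T\to\infty$ if $\rho\ge\rho_c$. ∎

### B. Proof of Proposition 5

Fix $T>0$ and let $m=\lceil T/\tau\rceil$. By (12), $\rho^+(1/m)$ is the stationary probability that a slotted link, polled at the end of every $m$th slot, is found nonempty.

As $\tau\to0$, the $m$-slot kernel of an unpolled link converges entrywise to $P_T$. For finite $B$, this is because the one-slot kernel is $P_\tau+O(\tau^2)$. For $B=\infty$, it is the Poisson limit for sums of Bernoulli variables, and the stationary laws are tight because their means are at most $p/\delta=\mu/\alpha$.

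Every limit of the stationary laws is thus stationary for $\Theta P_T$. Hence $\rho^+(1/m)\to R(T)$. By (11), $\liminf c/\tau\ge1/T$ if $R(T)>\rho$, and $\limsup c/\tau\le1/T$ if $R(T)<\rho$. We conclude as in the previous proof. ∎
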